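\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\medskip \noindent{\bf #1.}}

\title{Tracking the Frequency Moments by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Huang, Tai and Yi proved that the median of $O(\log F_0+\log\log m+\log(1/\eps))$ AMS
  sketches approximates $F_2$ with relative error $\eps$ on every prefix of a stream of $m$
  insertions with $F_0$ distinct items.  We give a half-page proof of this theorem, for the
  same sketch and the same hash functions.  The square root of the estimate moves by at most
  $1$ per update, so a large error must be preceded by a long run of moderate errors, and
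  Markov's inequality makes such a run unlikely.  The same argument gives their theorem for
  $F_p$, $1<p<2$.  A second short argument removes the term $\log F_0$ from both theorems.
\end{abstract}

\section{Introduction}

A streaming algorithm has a {\em one-shot} guarantee if its answer at any single fixed time
is likely to be accurate.  It has a {\em tracking} guarantee if its answers are likely to be
accurate all together.  On a stream of length $m$, the median of $O(\log m)$ independent
copies turns the first guarantee into the second.  Huang, Tai and Yi \cite{HTY} found that,
for the frequency moments, far fewer copies can suffice.  The purpose of this paper is to
give a very short explanation of this fact.

We work in the {\em cash register model}.  A stream $S=(a_1,\dots,a_m)$ of items from $[n]$
is fixed in advance, and $F_0$ is the number of distinct items in it.  We write $S_t$ for
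the prefix of length $t$, and $f^t\in\mathbb{R}^n$ for the vector whose $i$-th coordinate
counts the appearances of $i$ in $S_t$.  The quantity to be tracked is
$$F_p(S_t)=\|f^t\|_p^p .$$

\paragraph{Our results}
In Section~\ref{sec:f2} we reprove the main theorem of \cite{HTY}: to track $F_2$, it is
enough to run $O(\log F_0+\log\log m+\log(1/\eps))$ copies of the fast AMS sketch
\cite{AMS,CCF,TZ}, with 4-wise independent signs and pairwise independent buckets.  The
original proof treats the approximation ratio of one copy as a Rayleigh quotient on
$\mathbb{R}^n$.  It bounds the gradient of this quotient through a spectral decomposition,
deduces that a copy is likely to be accurate on a whole ball, and covers the stream by such
balls.

Later proofs obtain bounds free of $F_0$ by chaining.  Braverman, Chestnut, Ivkin and
Woodruff \cite{BCIW} did this for a different sketch, using Gaussian processes.  Braverman
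et al.\ \cite{BPTree} handled the dense AMS sketch with 8-wise independent signs, or with
4-wise independent signs at an extra cost logarithmic in $1/\eps$.  Chou, Lei and Nakkiran
\cite{CLN} showed that $O(\log\log m)$ copies of the fast sketch suffice under 8-wise
independence, using nets at all scales and the Hanson--Wright inequality.

Our proof needs no balls, nets, epochs or maximal inequalities.  We take the square root and
the median first, which leaves a single sequence of real numbers with steps of size at most
$1$.  After that, the only probabilistic input is the one-shot guarantee.  Two ideas are
borrowed.  The insight that the estimate at time $t$ is stable for
$\eps t/\mathrm{poly}(F_0)$ steps is from \cite{HTY}.  The device of bounding the maximum of
a slowly varying random function through the time it spends near that maximum is classical;
Salem and Zygmund \cite{SZ} used it for random trigonometric polynomials.

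In Section~\ref{sec:fp} the same lemma gives the theorem of \cite{HTY} for $F_p$, $1<p<2$.
Section~\ref{sec:nof0} is a supplement, not needed for either theorem, which removes
$\log F_0$ without changing the sketches.  We do not revisit the lower bounds of \cite{HTY}.

\section{Tracking $F_2$}
\label{sec:f2}

Throughout, $0<\eps\le1$ and $\eta=\eps/6$.  This choice ensures that, for $1\le p\le 2$,
\begin{equation}\label{eq:power}
  1-3\eta\le u\le 1+2\eta \quad\Longrightarrow\quad |u^p-1|\le|u^2-1|<\eps .
\end{equation}
The {\em $q$-quantile} of $l$ numbers is the $\lceil ql\rceil$-th smallest, and the median
is the $\frac12$-quantile.  If each of the numbers moves by at most $K$, so does every
quantile.  We use Hoeffding's inequality \cite{Hoe} in the following form: a sum of $l$
independent indicators exceeds its mean by $\beta l$ or more with probability at most
$e^{-2\beta^2l}$.

One copy of the fast AMS sketch has $k=\lceil 6/\eta^2\rceil=O(1/\eps^2)$ counters.  It
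draws a 4-wise independent $g:[n]\to\{+1,-1\}$ and, independently, a pairwise independent
$h:[n]\to[k]$.  When item $i$ arrives, it adds $g(i)$ to counter $h(i)$.  The counters at
time $t$ thus form a vector $Af^t$, where $A$ is a random $k\times n$ matrix, and the
estimate is $\|Af^t\|_2^2$.

For completeness we recall the one-shot analysis \cite{AMS,TZ}.  For a fixed vector $x$,
\[ \|Ax\|_2^2-\|x\|_2^2=2\sum_{i<j}g(i)g(j)\,I(h(i)=h(j))\,x_ix_j . \]
The terms have mean zero and are uncorrelated, so $\|Ax\|_2^2$ has mean $\|x\|_2^2$ and
variance $\frac4k\sum_{i<j}x_i^2x_j^2\le\frac2k\|x\|_2^4$.  Since $|u-1|\le|u^2-1|$ for
$u\ge0$, Chebyshev's inequality gives
\begin{equation}\label{eq:oneshot}
  \Pr\Bigl(\bigl|\|Ax\|_2-\|x\|_2\bigr|>\eta\|x\|_2\Bigr)\le 1/3 .
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{HTY}}]
\label{thm:main}
  Run $l$ independent copies of the AMS sketch on $S$, and let $\hat X_t$ be the median of
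  their estimates at time $t$.  If $l>18\ln\bigl(24F_0(1+\ln m)/\eps\bigr)$, then
  \[ \Pr\left(\bigwedge_{t=1}^m|\hat X_t-F_2(S_t)|<\eps F_2(S_t)\right)>1/2 . \]
  In particular, $O(\log F_0+\log\log m+\log(1/\eps))$ copies suffice.
\end{theorem}

The proof rests on one deterministic lemma, which says that a large error cannot appear
suddenly.  In this section we need only the case $p=2$, $K=1$.

\begin{lemma}
\label{lem:run}
  Let $1\le p\le2$, $K\ge1$, $\gamma=\eta/(2KF_0)$ and $N_t=\|f^t\|_p$.  Let
  $Y_1,\dots,Y_m\ge0$ satisfy $|Y_{t+1}-Y_t|\le K$ for all $t<m$.  Call a time $s$ {\em bad}
  if $|Y_s-N_s|>\eta N_s$, and put $W=\sum_{s\ \mathrm{bad}}1/s$.  If $W\le\gamma$, then
  $|Y_t^p-F_p(S_t)|<\eps F_p(S_t)$ for all $t$.
\end{lemma}

\begin{proof}
  Suppose the conclusion fails at time $t$.  Then $|Y_t-N_t|>2\eta N_t$ by
  \eqref{eq:power}.  An update increases $N$ by at most $1$, so it changes $Y-N$ by at most
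  $2K$.  Also $N_t\ge t/F_0$, because some item appears at least $t/F_0$ times in $S_t$.
  Hence every integer $s\in[t-\gamma t,\,t]$ satisfies
  \[ |Y_s-N_s|>2\eta N_t-2K\gamma t=2\eta N_t-\eta t/F_0\ge\eta N_t\ge\eta N_s . \]
  This gives $\lfloor\gamma t\rfloor+1>\gamma t$ bad times, all positive since $\gamma<1$.
  Each contributes at least $1/t$ to $W$, so $W>\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $Y_t=\hat X_t^{1/2}$, which is the median of the $l$ norms $\|Af^t\|_2$.  An update
  changes one counter of each copy by $\pm1$.  By the triangle inequality it moves each
  norm, and hence their median, by at most $1$.  So Lemma~\ref{lem:run} applies with $K=1$
  and $\gamma=\eps/(12F_0)$.

  If a time $s$ is bad, then the event in \eqref{eq:oneshot}, with $x=f^s$, occurs for at
  least half of the copies.  By Hoeffding's inequality this has probability at most
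  $e^{-l/18}$.  Therefore $\E W\le e^{-l/18}(1+\ln m)$.  By the lemma and Markov's
  inequality, tracking fails with probability at most
  \[ \Pr(W>\gamma)\le\frac{12F_0(1+\ln m)}{\eps}\,e^{-l/18}<\frac12 . \qedhere \]
\end{proof}

\section{Tracking $F_p$ with $1<p<2$}
\label{sec:fp}

Fix $p\in(1,2)$; constants may now depend on $p$.  Let $Z$ be a symmetric $p$-stable random
variable.  We use three standard facts (see, e.g., \cite{Nolan}).  First, if
$Z_1,\dots,Z_n$ are independent copies of $Z$, then $\sum_ix_iZ_i$ is distributed as
$\|x\|_pZ$.  Second, $Z$ has a continuous positive density, so the density of $|Z|$ is at
least some $c>0$ on $[0,2]$.  Third, there is $C\ge1$ such that
$\Pr(|Z|>\lambda)\le C\lambda^{-p}$ for all $\lambda>0$.

Indyk's sketch \cite{Indyk} consists of $l$ independent rows $A=(Z_1,\dots,Z_n)$ and stores
$Af^t$ for each of them.  Let $q=\Pr(|Z|\le1)$, and let $Y_t$ be the $q$-quantile of the $l$
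values $|Af^t|$.  The estimate of $F_p(S_t)$ is $\hat X_t=Y_t^p$.  With $\beta=c\eta$, the
first two facts show that each row satisfies, for every $x\ne0$,
\begin{equation}\label{eq:margin}
\begin{split}
  \Pr\bigl(|Ax|<(1-\eta)\|x\|_p\bigr)&\le q-\beta,\\
  \Pr\bigl(|Ax|>(1+\eta)\|x\|_p\bigr)&\le 1-q-\beta .
\end{split}
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{HTY}}]
\label{thm:fp}
  With $l=O\bigl(\eps^{-2}(\log F_0+\log\log m+\log(1/\eps))\bigr)$ rows, Indyk's sketch
  satisfies
  \[ \Pr\left(\bigwedge_{t=1}^m|\hat X_t-F_p(S_t)|<\eps F_p(S_t)\right)>1/2 . \]
\end{theorem}

\begin{proof}
  Let $K=4ClF_0$.  The stream touches only $lF_0$ entries of the rows.  Except with
  probability at most $lF_0\cdot CK^{-p}\le1/4$, none of these exceeds $K$ in absolute
  value.  In that case $|Y_{t+1}-Y_t|\le K$ for all $t$, and Lemma~\ref{lem:run} applies.
  It remains to show that, unconditionally, $\Pr(W>\gamma)<1/4$.

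  If a time $s$ is bad, then at least $ql$ of the values $|Af^s|$ are below $(1-\eta)N_s$,
  or at least $(1-q)l$ are above $(1+\eta)N_s$.  By \eqref{eq:margin} and Hoeffding's
  inequality this has probability at most $2e^{-2\beta^2l}$.  Markov's inequality and the
  bound $l\le\beta^{-2}e^{\beta^2l}$ now give
  \[ \Pr(W>\gamma)\le\frac{2KF_0}{\eta}\,(1+\ln m)\cdot2e^{-2\beta^2l}
     \le\frac{16CF_0^2(1+\ln m)}{\eta\beta^2}\,e^{-\beta^2l} . \]
  Since $\eta$ and $\beta$ are $\Theta(\eps)$, this is below $1/4$ for $l$ of the stated
  order.
\end{proof}

\section{Tracking without the $\log F_0$ term}
\label{sec:nof0}

The term $\log F_0$ arises because we charged every update its worst-case effect.  To remove
it, we follow the outline of \cite{BCIW,BDN}: cut the stream where $F_p$ has grown slightly,
and bound how far the sketch drifts within each piece.  Those papers bound the drift by a
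chaining inequality that loses no factor depending on $m$.  However, the number of pieces
appears only inside a logarithm, so we can afford to lose a power of $\log m$.  A union
bound over dyadic intervals is then enough.

\begin{theorem}
\label{thm:nof0}
  The conclusion of Theorem~\ref{thm:main} holds with $O(\log\log m+\log(1/\eps))$ copies,
  and that of Theorem~\ref{thm:fp} holds with
  $O\bigl(\eps^{-2}(\log\log m+\log(1/\eps))\bigr)$ rows.
\end{theorem}

We treat both sketches together.  Let $A$ be one AMS matrix or one row of Indyk's sketch,
and call it a copy in either case.  Write $|\cdot|$ for the Euclidean norm.  By
\eqref{eq:oneshot}, the AMS matrix satisfies \eqref{eq:margin} with $p=2$, $q=1/2$ and
$\beta=1/6$.  Both sketches also satisfy
\begin{equation}\label{eq:tail}
  \Pr(|Ax|>\lambda)\le C\|x\|_p^p/\lambda^p ;
\end{equation}
for the AMS matrix this is Markov's inequality, with $C=1$.

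The next lemma is the dyadic argument from the classical Rademacher--Menshov inequality.
Narayanan \cite{Nar} gives a second-moment version for insertion-only streams.

\begin{lemma}
\label{lem:drift}
  Let $L=1+\lfloor\log_2m\rfloor$.  For all $1\le s\le r\le m$ and $\lambda>0$,
  \[ \Pr\Bigl(\max_{s\le t\le r}|A(f^t-f^s)|>\lambda\Bigr)
     \le CL^{p+1}\,\frac{N_r^p-N_s^p}{\lambda^p} . \]
\end{lemma}

\begin{proof}
  For $0\le j<L$, the {\em blocks} of level $j$ are the intervals
  $(s+i2^j,\,s+(i+1)2^j]$, $i=0,1,\dots$, that are contained in $(s,r]$.  The binary
  expansion of $t-s$ splits $(s,t]$ into at most $L$ blocks.  So if the maximum exceeds
  $\lambda$, some block $(u,v]$ has $|A(f^v-f^u)|>\lambda/L$.  By \eqref{eq:tail}, a given
  block has this property with probability at most
  \[ C(L/\lambda)^p\,\|f^v-f^u\|_p^p\le C(L/\lambda)^p\,(N_v^p-N_u^p), \]
  where we used $(a-b)^p\le a^p-b^p$ for $a\ge b\ge0$.  On each of the $L$ levels, the
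  differences $N_v^p-N_u^p$ add up to at most $N_r^p-N_s^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nof0}]
  Let $\theta=\beta\eta^p/(2CL^{p+1})$, which is at most $\eta$.  Group the times $t$ into
  intervals according to the value of $\lfloor\log_{1+\theta}N_t^p\rfloor$.  As
  $1\le N_t^p\le m^2$, the number of intervals is $O(L/\theta)=(L/\eps)^{O(1)}$.

  Fix one interval $[s,r]$, so that $N_r^p\le(1+\theta)N_s^p$.  By Lemma~\ref{lem:drift},
  $|Af^t|$ stays within $\eta N_s$ of $|Af^s|$ throughout the interval, except with
  probability at most $\beta/2$.  Call a copy {\em low} if $|Af^t|<(1-2\eta)N_s$ for some
  $t\in[s,r]$, and {\em high} if $|Af^t|>(1+2\eta)N_s$ for some $t\in[s,r]$.  By
  \eqref{eq:margin}, these events have probabilities at most $q-\beta/2$ and
  $1-q-\beta/2$.  By Hoeffding's inequality, except with probability at most
  $2e^{-\beta^2l/2}$, fewer than $ql$ copies are low and fewer than $(1-q)l$ are high.  In
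  that case, since $N_s\le N_t\le(1+\eta)N_s$, every $t\in[s,r]$ has
  \[ (1-3\eta)N_t\le(1-2\eta)N_s\le Y_t\le(1+2\eta)N_s\le(1+2\eta)N_t , \]
  and $|\hat X_t-F_p(S_t)|<\eps F_p(S_t)$ follows from \eqref{eq:power}.  A union bound over
  the intervals shows that $l=O(\beta^{-2}\log(2L/\eps))$ suffices.  Finally, $\beta=1/6$
  for the AMS sketch and $\beta=\Theta(\eps)$ for Indyk's.
\end{proof}

\paragraph{Remarks}
The bound of Theorem~\ref{thm:nof0} for Indyk's sketch is due to B{\l}asiok, Ding and Nelson
\cite{BDN}, who also cover $p\le1$ and entries with limited independence.  For $F_2$, it
matches the bound of \cite{BCIW}, using the unmodified sketch of \cite{HTY}.  It keeps the
term $\log(1/\eps)$, which \cite{BPTree,CLN} avoid under 8-wise independence.

\end{document}
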